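# Imitation Gaps under Temporally Correlated Noise: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main performance theorem of Swamy, Choudhury, Bagnell and Wu (2022), which bounds the imitation gap under temporally correlated noise by $c\kappa(\Pi)\epsilon T^2$. **The theorem is false as stated, so we prove a corrected version.** In its own noise model, with $\kappa(\Pi)=1$, the gap can be of order $\epsilon T^3$, and of order $\epsilon T^{5/2}$ for Gaussian noise. Our proof of the corrected theorem uses one identity and a telescoping sum, with no value functions or performance difference lemma. It gives the quadratic bound when stability is required of the noise process instead of a single draw. Under the original hypotheses, it gives the best possible power of the horizon.

## 1. Introduction

Offline imitation learning comes with a familiar guarantee: an error of $\epsilon$ on the expert's states costs $O(\epsilon T^2)$ over $T$ steps (Ross & Bagnell, 2010). Swamy et al. (2022) state such a guarantee for actions perturbed by *temporally correlated noise* (TCN), such as wind acting on a quadcopter. The reasoning is that noise hides small mistakes. If a steering error is much smaller than a typical gust, the environment can rarely tell the learner from the expert.

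Correlation complicates this picture. A gust that is felt twice can be measured twice, so an error hidden at one step may be exposed at the next. For the noise that Swamy et al. study, a learner that errs alternately left and right is exposed quickly enough to break their bound.

What guarantee survives, and how directly can it be proved? Our answer rests on one observation: ***the expert's trajectory is the learner's trajectory in a slightly different wind***. We therefore only need to compare one policy under two noise sequences.

We make three contributions.

**1. We give a short proof of the quadratic bound.** It holds for every noise process that is stable in total variation given its past (Theorem 2). The proof uses only Jensen's inequality and a basic property of total variation.

**2. We determine what the original hypotheses imply.** The same theorem gives a $T^3$ bound under those hypotheses, and a $T^{5/2}$ bound for Gaussian noise (Corollary 4).

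**3. We show that the correction is necessary.** Both exponents are attained (Theorem 5), so the original statement fails even up to a constant factor.

## 2. Related Work

**Causal Imitation Learning.** The closest work is Theorem 5.1 of Swamy et al. (2022). We keep their setting, their use of total variation stability, and their passage from projected error to ordinary error. Shao et al. (2025) consider more general confounders and recover the same bound as a special case; see also Shao (2026). Our counterexamples apply to that special case as well. We know of no earlier correction.

**Compounding Errors.** The quadratic rate and its tightness go back to Ross & Bagnell (2010). Changing one time step at a time is the standard hybrid argument, which also underlies the performance difference lemma of Kakade & Langford (2002). Block et al. (2023) obtain total variation continuity by adding noise, and Foster et al. (2024) compare policies through the laws of whole trajectories. Fixing random seeds to make the return a deterministic function is a device of Ng & Jordan (2000). Absorbing a change of drift into the noise is the idea behind Girsanov's theorem (1960). We borrow these last two ideas, but need none of the cited results.

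**Moving Averages.** The noise $u_t+u_{t-1}$ is a non-invertible moving average. Such processes are known to behave unusually in estimation (Plosser & Schwert, 1977; Davis & Song, 2011). Our counterexamples exploit the same unit root.

## 3. A Brief Review of the Performance Bound

Consider a Markov decision process (MDP) with horizon $T$, actions in $\mathbb R^d$, and rewards in an interval of length $R$. A policy $\pi$ executes
$$a_t=\pi(s_t)+n_t,\qquad t=1,\dots,T,$$
and has value $J(\pi)=\mathbb E\sum_{t=1}^T r(s_t,a_t)$. The noise $n=(n_1,\dots,n_T)$ has the same law for the learner $\pi\in\Pi$ and the deterministic expert $\pi_E$.

As in any structural causal model, the initial state, the transitions and any randomization in $\pi$ are measurable functions of their inputs and of independent seeds. We collect these seeds in $\omega$, which is independent of $n$.

For an expert rollout and an independent uniform time $t\in\{1,\dots,T\}$, define
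$$\mathrm{RMSE}(\pi)^2=\mathbb E\|\pi_E(s_t)-\pi(s_t)\|^2,\qquad
\mathrm{PRMSE}(\pi)^2=\mathbb E\big\|\mathbb E[a_t-\pi(s_t)\mid s_{t-1}]\big\|^2,$$
where $s_0$ is a dummy symbol. The *ill-posedness* $\kappa=\kappa(\Pi)$ is the least constant such that $\mathrm{RMSE}\le\kappa\,\mathrm{PRMSE}$ on $\Pi$. We assume it is finite.

Write $d_{TV}(X,Y)=\sup_A|P(X\in A)-P(Y\in A)|$. If $g$ takes values in an interval of length $L$, then
$$|\mathbb Eg(X)-\mathbb Eg(Y)|\le L\,d_{TV}(X,Y).\tag{1}$$
A random vector $U$ is *$c$-TV stable* if $d_{TV}(U+b,U)\le c\|b\|$ for all $b$. For a standard normal vector in any dimension, this distance is $2\Phi(\|b\|/2)-1\le\|b\|/2$, so $c=1/2$ works. For the uniform law on $[-\frac12,\frac12]$, $c=1$ works.

Swamy et al. take rewards in $[-1,1]$ and model TCN by
$$n_t=u_t+u_{t-1},\qquad u_0,\dots,u_T\text{ i.i.d. with mean zero}.\tag{2}$$
In this notation, their Theorem 5.1 is the following.

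**Claim 1 (Swamy et al., 2022).** *Under (2), if $u_t$ is $c$-TV stable and $\mathrm{PRMSE}(\pi)\le\epsilon$, then $J(\pi_E)-J(\pi)\le c\kappa\epsilon T^2$.*

## 4. What if the Error Were Noise?: A Direct Route to Performance

### 4.1. From Stable Noise to a Quadratic Bound

For noise to hide an error, the error must stay hidden after the later noise has acted. Let $[b]_t$ be the sequence with $b$ in position $t$ and zeros elsewhere. We call the process $n$ **$C$-stable** if, for every $t$ and conditionally on almost every value of $n_{<t}=(n_1,\dots,n_{t-1})$,
$$d_{TV}\big(n+[b]_t,\;n\big)\le C\|b\|\qquad\text{for all }b\in\mathbb R^d.\tag{3}$$
For independent noise, this says exactly that each $n_t$ is $C$-TV stable.

**Theorem 2.** *If the noise process is $C$-stable and $\pi\in\Pi$ has $\mathrm{PRMSE}(\pi)\le\epsilon$, then*
$$|J(\pi_E)-J(\pi)|\le RC\kappa\epsilon T^2.$$

The proof is in Appendix A.1. It moves the learner's $T$ errors into the noise one at a time. Each move costs $C$ per unit of error in total variation, and at most $RT$ reward is at stake.

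### 4.2. From One Draw to the Whole Process

To find $C$, we ask which shift of the underlying draws changes a single $n_t$.

**Lemma 3.** *Let $u_0,\dots,u_T$ be i.i.d. and $c$-TV stable, let $w$ be any process independent of them, and let*
$$n_t=w_t+u_t+\theta u_{t-1}.$$
*Then $n$ is $C$-stable with $C=c\sum_{j=0}^{T-1}|\theta|^j$. If the $u_t$ are standard normal, one may take $C=\frac12\big(\sum_{j=0}^{T-1}\theta^{2j}\big)^{1/2}$.*

The proof is in Appendix A.2. Substituting into Theorem 2 gives the following bounds.

**Corollary 4.** *In the setting of Lemma 3, every $\pi\in\Pi$ with $\mathrm{PRMSE}(\pi)\le\epsilon$ satisfies:*

| | Noise | Bound on $\lvert J(\pi_E)-J(\pi)\rvert$ |
|---|---|---|
| (a) | $\theta=0$, with $w$ arbitrarily correlated | $Rc\kappa\epsilon T^2$ |
| (b) | $\lvert\theta\rvert<1$ | $Rc\kappa\epsilon T^2/(1-\lvert\theta\rvert)$ |
| (c) | $\theta=1$ | $Rc\kappa\epsilon T^3$ |
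| (d) | $\theta=1$, with $u_t$ standard normal | $\frac12R\kappa\epsilon T^{5/2}$ |

Row (c) with $w=0$ has exactly the hypotheses of Claim 1. Row (a) is the model that the original calculation implicitly uses: a component shared by learner and expert, plus a fresh draw that never returns. For rewards in $[0,1]$, it has exactly the conclusion of Claim 1.

Swamy et al. derive their performance bounds for `DoubIL` and `ResiduIL` by inserting PRMSE guarantees into Claim 1. That step becomes valid when $c$ is replaced by $RC$.

## 5. Counterexamples

### 5.1. The Effect of Correlation on the Horizon

Rows (c) and (d) are optimal up to absolute constants.

**Theorem 5.** *Let $T=4m$ for an integer $m\ge2$, and let the noise follow (2). In each case below, there is an MDP with deterministic dynamics, scalar actions and rewards in $\{0,1\}$, a class $\Pi\ni\pi_E$ of deterministic policies with $\kappa=1$, and a policy $\pi\in\Pi$ with $\mathrm{PRMSE}(\pi)=\epsilon$, such that:*

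*(i) For $u_t$ uniform on $[-\frac12,\frac12]$ and $\epsilon=32/T^2$,*
$$J(\pi_E)-J(\pi)>\frac T{12}=\frac{\epsilon T^3}{384}.$$

*(ii) For $u_t$ standard normal and $\epsilon=8\sqrt2\,T^{-3/2}$,*
$$J(\pi_E)-J(\pi)>\frac T6=\frac{\epsilon T^{5/2}}{48\sqrt2}.$$

The proof is in Appendix A.3. In case (i), Claim 1 bounds the gap by $32$ at every horizon, which fails at $T=400$. In case (ii) with $T=1800$, it gives $240$, while the gap exceeds $300$.

In both cases the ratio of the gap to the claimed bound is unbounded, so no change of normalization rescues the claim. Imposing stability on $u_t+u_{t-1}$ instead of $u_t$ does not help either, since that sum is also $c$-TV stable.

The original argument breaks where it applies the performance difference lemma with a function $Q^\pi(s_t,a_t)$. Under (2), the draw $u_t$ returns in $a_{t+1}$, so the continuation value depends on $u_t$ too. One would have to compare the two laws of the pair $(a_t,u_t)$, given $s_t$ and $u_{t-1}$. But $a_t-u_t$ equals $\pi_E(s_t)+u_{t-1}$ for the expert and $\pi(s_t)+u_{t-1}$ for the learner. These laws are at distance $1$ whenever the policies disagree, however slightly.

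### 5.2. The Effect of the Reward Range

A smaller correction is the factor $R$, which equals $2$ for rewards in $[-1,1]$. It cannot be dropped even for independent noise.

**Lemma 6.** *For every $T$, there is an MDP with rewards in $[-1,1]$, i.i.d. noise and $c=\kappa=1$, in which, for each $\epsilon\in(0,1)$, some policy with $\mathrm{PRMSE}(\pi)=\epsilon$ has*
$$J(\pi_E)-J(\pi)=2\sum_{t=1}^T\big(1-(1-\epsilon)^t\big).$$

The proof is in Appendix A.4. As $\epsilon\to0$, this gap is $\epsilon T(T+1)+O(\epsilon^2)$, which exceeds $\epsilon T^2$. Thus row (a) has the right order in $T$, and at $T=1$ it holds with equality.

## 6. Conclusion

Treating the learner's error as a shift of the noise gives a performance bound under TCN in a few lines. The bound is quadratic in the horizon when the noise process is stable with a constant independent of $T$. For the noise $u_t+u_{t-1}$, the quadratic claim is false: the sharp order is $T^3$ in general and $T^{5/2}$ for Gaussian draws. The qualitative conclusion of Swamy et al. survives, since at a fixed horizon and finite $\kappa$ the gap vanishes with the PRMSE.

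## A. Proofs

### A.1. Proof of Theorem 2

Given the seeds $\omega$, let $F(z)$ be the total reward of $\pi$ when the noise sequence is $z$. Its values lie in an interval of length $RT$.

Run the expert under noise $n$, and set $e_t=\pi_E(s_t)-\pi(s_t)$ along its states. Then $e_t$ is determined by $\omega$ and $n_{<t}$. Since
$$\pi(s_t)+(n_t+e_t)=\pi_E(s_t)+n_t,$$
the learner under noise $n+e$ repeats the expert's trajectory step by step. Writing $e_{\le t}=(e_1,\dots,e_t,0,\dots,0)$, we get
$$J(\pi_E)-J(\pi)=\mathbb E[F(n+e)-F(n)]=\sum_{t=1}^T\mathbb E\big[F(n+e_{\le t})-F(n+e_{\le t-1})\big].$$

Conditionally on $\omega$ and $n_{<t}$, the vectors $e_1,\dots,e_t$ are constants. The $t$-th term then compares the fixed function $F(\,\cdot+e_{\le t-1})$ at $n+[e_t]_t$ and at $n$. Because $\omega$ is independent of $n$, (1) and (3) bound that term in absolute value by $RTC\,\mathbb E\|e_t\|$. Jensen's inequality and the definition of $\kappa$ give
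$$|J(\pi_E)-J(\pi)|\le RCT\sum_{t=1}^T\mathbb E\|e_t\|\le RCT^2\,\mathrm{RMSE}(\pi)\le RC\kappa\epsilon T^2.\qquad\blacksquare$$

### A.2. Proof of Lemma 3

Condition on $w$ and $u_0,\dots,u_{t-1}$. These determine $n_{<t}$ and leave $u_t,\dots,u_T$ i.i.d. Add $(-\theta)^jb$ to $u_{t+j}$ for $0\le j\le T-t$. This adds $b$ to $n_t$, and it adds
$$(-\theta)^jb+\theta(-\theta)^{j-1}b=0$$
to each later $n_{t+j}$. So it turns $n$ into $n+[b]_t$.

Total variation does not increase under a map and is subadditive over independent coordinates. Hence
$$d_{TV}(n+[b]_t,n)\le c\|b\|\sum_{j=0}^{T-t}|\theta|^j.$$
In the Gaussian case, $(u_t,\dots,u_T)$ is a single standard normal vector. Its shift has length $\|b\|\big(\sum_{j=0}^{T-t}\theta^{2j}\big)^{1/2}$, and the distance is at most half of that.

Both bounds hold event by event for all $b$. They therefore survive averaging over $(w,u_0,\dots,u_{t-1})$ given $n_{<t}$. $\blacksquare$

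### A.3. Proof of Theorem 5

**The MDP and the policies.** Let the state be the list of past actions, $s_t=(a_1,\dots,a_{t-1})$, whose length determines $t$. Set
$$\pi_\delta(s_t)=(-1)^t\delta,\qquad\Pi=\{\pi_\delta:|\delta|\le1\},\qquad\pi_E=\pi_0.$$
Clearly $\mathrm{RMSE}(\pi_\delta)=|\delta|$. The state $s_{t-1}$ is independent of $(u_{t-1},u_t)$, so on expert rollouts
$$\mathbb E[a_t-\pi_\delta(s_t)\mid s_{t-1}]=-(-1)^t\delta.$$
Hence $\mathrm{PRMSE}(\pi_\delta)=|\delta|$ and $\kappa=1$.

Let $x_t=\sum_{k=1}^t(-1)^ka_k$, with $x_0=0$, and let $v_t=(-1)^tu_t$. Both noise laws are symmetric, so the $v_t$ are i.i.d. with the law of $u_t$. Under $\pi_\delta$ we have $(-1)^ka_k=\delta+v_k-v_{k-1}$. The noise telescopes while the error accumulates:
$$x_t=\delta t+v_t-v_0.\tag{4}$$
The state $s_t$ determines $x_0,\dots,x_{t-1}$, so rewards may depend on them.

**(i) Uniform noise.** Give reward $1$ at time $t$ if $x_0,\dots,x_{t-1}$ lie in a closed interval of length $1$, and reward $0$ otherwise. By (4), the expert always earns $1$, so $J(\pi_E)=T$.

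Take $\delta=2/m^2=32/T^2$. Consider the event that both of the following hold:

- $v_i\le-\frac12+\frac1m$ for some $i\in\{1,\dots,m\}$;
- $v_j\ge\frac12-\frac1m$ for some $j\in\{2m+1,\dots,3m\}$.

Its probability is $\big(1-(1-\frac1m)^m\big)^2\ge(1-\exp(-1))^2>\frac13$. On this event $j-i>m$, so the learner's rollout satisfies
$$x_j-x_i>\delta m+1-\frac2m=1.$$
The learner then earns nothing at the $m$ times $t>3m$. Therefore $J(\pi_E)-J(\pi_\delta)>m/3=T/12$.

**(ii) Gaussian noise.** Let $y=\sum_{k=1}^m(x_{m+k}-x_k)$. Give reward $1$ at time $t$ if $t>2m$ and $y\le0$, and reward $0$ otherwise. By (4), under $\pi_\delta$,
$$y=\delta m^2+\sum_{k=1}^m(v_{m+k}-v_k)\sim\mathcal N(\delta m^2,\,2m).$$
Take $\delta=\sqrt{2m}/m^2=8\sqrt2\,T^{-3/2}$. Then $P(y\le0)$ equals $\frac12$ for the expert and $\Phi(-1)<\frac16$ for the learner. Therefore
$$J(\pi_E)-J(\pi_\delta)=2m\big(\tfrac12-\Phi(-1)\big)>\frac{2m}3=\frac T6.\qquad\blacksquare$$

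### A.4. Proof of Lemma 6

We use an absorbing failure state, in the spirit of Ross & Bagnell (2010). Let the $n_t$ be i.i.d. uniform on $[-\frac12,\frac12]$, so $c=1$. The reward at time $t$ is $+1$ if $|a_k|\le\frac12$ for all $k\le t$, and $-1$ otherwise. Two states suffice to record whether a violation has occurred.

Let $\Pi$ consist of the constant policies $\pi_\delta\equiv\delta$ with $|\delta|\le1$, and let $\pi_E=\pi_0$. Both error measures equal $|\delta|$, so $\kappa=1$. The expert always earns $+1$, while $\pi_\epsilon$ earns $+1$ at time $t$ with probability $(1-\epsilon)^t$. Summing the differences in expected reward gives the stated formula. $\blacksquare$
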